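# Safe KL Is the Chernoff Exponent of Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The Safe KL divergence modifies the Kullback–Leibler (KL) divergence through a parameter $\rho$, so that the resulting approximation of LogSumExp can be minimized by stochastic gradient methods. The KL divergence is also the exponent in the Chernoff–Sanov bound for independent sampling. We ask whether Safe KL is the exponent in a bound of the same kind. We show that it is, for sampling $k$ out of $n$ points without replacement, with $\rho=(k-1)/n$ and no prefactor. The underlying inequality shows that the Safe KL functionals interlace Maclaurin's chain of symmetric means. We determine exactly how large $\rho$ can be, and we extend the inequality to Hermitian matrices. As applications, we obtain matrix Chernoff and Bennett inequalities with finite-population corrections, and we characterize Safe KL with $\rho=1/m$ as the smallest single-sample surrogate that dominates minibatch LogSumExp with batch size $m$.

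## 1 Introduction

The log-partition functional
$$F(\varphi;\mu):=\log\int e^{\varphi}\,d\mu$$
and its convex conjugate, the KL divergence, have two roles. In optimization they serve as an objective and a penalty, for example in distributionally robust optimization (DRO). In probability they govern independent sampling. On a finite space, the empirical measure of $k$ independent draws from $\mu$ lies in a convex set $\Gamma$ with probability at most $\exp(-k\inf_{\nu\in\Gamma}D_{KL}(\nu,\mu))$, for every $k$ (Csiszár, 1984).

With the first role in mind, Gladin et al. (2026) introduced, for $0<\rho<1$, the *Safe KL divergence*
$$D_\rho(\nu,\mu):=\int f_\rho\Big(\frac{d\nu}{d\mu}\Big)d\mu,\qquad f_\rho(t):=t\log t+1+\frac{1-\rho t}{\rho}\log(1-\rho t).$$
It is infinite unless $\nu$ has a density bounded by $1/\rho$. Its conjugate is the SoftPlus approximation
$$F_\rho(\varphi;\mu)=\inf_{\alpha\in\mathbb R}\ \alpha-1+\frac1\rho\int\log\big(1+\rho e^{\varphi-\alpha}\big)\,d\mu. \tag{1}$$
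In that work $\rho$ is a numerical parameter that trades accuracy for stability.

We ask whether the second role survives the modification: *is there a sampling scheme for which Safe KL gives a Chernoff–Sanov bound at every sample size?* The density cap suggests sampling without replacement, since $k$ distinct points out of $n$ define a density bounded by $n/k$. The choice $\rho=k/n$ is asymptotically correct, but the resulting bound is false for all $k<n$. We show that it becomes true at $\rho=(k-1)/n$.

**Related works.** Work following Gladin et al. (2026) has concentrated on convergence rates, both for the SoftPlus method (Iashchinskaia and Gladin, 2026) and for alternatives to it (Wei et al., 2026). The minibatch approximation of LogSumExp is studied by Levy et al. (2020), and is also the importance-weighted bound of Burda et al. (2016).

After a change of variables, (1) turns out to be the logarithm of the mean found by Halász and Székely (1976) as a limit of elementary symmetric means. The closest earlier work is that of Bochi, Iommi and Ponce (2021), who compare these two kinds of means at $\rho=k/n$. Their lower bound is the left half of Theorem 2.3 below. Their upper bound costs a factor of order $\sqrt{k(n-k)/n}$ in the moment generating function, even for a constant population. On the dual side, Safe KL agrees up to a constant with the large-deviation rate for sampling without replacement (Dembo and Zeitouni, 1998, §2.1.3). Shekhar and Ramdas (2026) build confidence intervals from that rate.

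The standard bounds without such a prefactor retain only part of the rate. Hoeffding (1963) obtains the KL exponent, which ignores the sampling fraction. Serfling (1974) accounts for the sampling fraction but uses only the range of the population. Refinements that use the variance, treat binary populations, or allow weights appear in Bardenet and Maillard (2015), Greene and Wellner (2017), and Lee and Kim (2026). For matrices, Gross and Nesme (2010) and Tropp (2011) reduce to independent sampling, while Mackey et al. (2014) and Cheng and Barber (2026) prove Hoeffding- and Bernstein-type bounds for more general exchangeable sums.

**Contributions.**

1. We prove a Chernoff–Sanov bound for sampling without replacement with the Safe KL exponent (Theorem 2.3, Corollary 2.4). It implies the bounds of both Hoeffding and Serfling. To our knowledge, it is the first bound for arbitrary populations that has no prefactor and attains the large-deviation rate.
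2. We compute the worst-case error of the underlying inequality for every $\rho$, and show that two explicit populations decide whether the inequality holds (Theorem 2.5).
3. We prove the inequality for Hermitian matrices (Theorem 2.6). This strengthens the matrix Chernoff and Bennett bounds for sampling without replacement (Section 3.2).
4. We bound the minibatch approximation of LogSumExp from both sides by Safe KL, and show that the upper bound characterizes Safe KL (Theorem 3.1).

**Notation.** Throughout, $S$ is a uniformly random $k$-element subset of $[n]=\{1,\dots,n\}$. We write $\mu_S$ and $\mu_n$ for the uniform measures on $S$ and $[n]$, and regard $a\in\mathbb R^n$ as a function on $[n]$. The $k$-th elementary symmetric polynomial is $e_k$, and $\mathrm{kl}(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with $0\log0=0$. Scalar functions act on Hermitian matrices through their eigenvalues, and $\preceq$ is the semidefinite order.

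## 2 Safe KL and Sampling without Replacement

We first shift $F_\rho$ so that it is exact on constant functions. This does not change any minimizer. Proofs for this section are in Appendix A.

**Definition 2.1 (Normalized Safe KL).** For $0<\rho<1$, set
$$\Phi_\rho:=F_\rho+f_\rho(1),\qquad \bar D_\rho:=D_\rho-f_\rho(1),\qquad \psi_\rho(s):=\frac1\rho\log(1-\rho+\rho e^s).$$
Also set $\psi_0(s):=e^s-1$ and $\psi_1(s):=s$.

**Lemma 2.2.** *For bounded $\varphi$,*
$$\Phi_\rho(\varphi;\mu)=\inf_{\alpha\in\mathbb R}\ \alpha+\int\psi_\rho(\varphi-\alpha)\,d\mu. \tag{2}$$
*This is nonincreasing in $\rho$ and vanishes at $\varphi=0$. If $w=d\nu/d\mu\le1/\rho$ and $\nu':=(\mu-\rho\nu)/(1-\rho)$, then*
$$\bar D_\rho(\nu,\mu)=\frac1\rho\int\mathrm{kl}(\rho w,\rho)\,d\mu=D_{KL}(\nu,\mu)+\frac{1-\rho}{\rho}D_{KL}(\nu',\mu). \tag{3}$$

Formula (2) also defines $\Phi_0=F$ and $\Phi_1(\varphi;\mu)=\int\varphi\,d\mu$. For $a\in\mathbb R^n$, abbreviate $\Phi_\rho(a):=\Phi_\rho(a;\mu_n)$ and define
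$$\Lambda_k(a):=\frac1k\log\mathbb E\exp\sum_{i\in S}a_i .$$
With $k$ independent draws in place of $S$, this quantity would equal $F(a;\mu_n)$. Our main result locates it on the Safe KL scale.

**Theorem 2.3.** *For all $1\le k\le n$ and $a\in\mathbb R^n$,*
$$\Phi_{k/n}(a)\ \le\ \Lambda_k(a)\ \le\ \Phi_{(k-1)/n}(a). \tag{4}$$

The left inequality is due to Bochi et al. (2021). The right one is new, and it is the direction needed for tail bounds.

**Corollary 2.4.** *Let $2\le k\le n$ and $\rho=(k-1)/n$. For every convex set $\Gamma$ of probability measures on $[n]$,*
$$\mathbb P(\mu_S\in\Gamma)\le\exp\Big(-k\inf_{\nu\in\Gamma}\bar D_\rho(\nu,\mu_n)\Big). \tag{5}$$
*In particular, for every $a\in\mathbb R^n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac1k\sum_{i\in S}a_i\le\sup\Big\{\int a\,d\nu:\ \bar D_\rho(\nu,\mu_n)\le\frac{\log(1/\delta)}k\Big\}.$$

Thus the value of a Safe KL-constrained DRO problem bounds the $(1-\delta)$-quantile of the average loss on a random subpopulation.

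Dropping the last term of (3) turns (5) into the bound for independent sampling, which is Hoeffding's. Alternatively, suppose that $a\in[0,1]^n$ and that $\nu$ raises the mean of $a$ by $t$. Then $\nu'$ lowers it by $\rho t/(1-\rho)$. Pinsker's inequality applied to both terms of (3) gives $\bar D_\rho\ge2t^2/(1-\rho)$, which is exactly Serfling's exponent. Finally, if $k/n\to\beta\in(0,1)$, then $\rho\to\beta$, and $\bar D_\beta$ is the large-deviation rate.

The bound (5) fails at $\rho=k/n<1$. If $\Gamma$ consists of a single measure $\mu_{S_0}$ with $|S_0|=k$, it would assert that $\binom nk\rho^k(1-\rho)^{n-k}\ge1$.

### 2.1 Links to Maclaurin's Inequalities

For $x_i=e^{a_i}$, the number $e^{\Lambda_k(a)}$ is the symmetric mean $\big(e_k(x)/\binom nk\big)^{1/k}$. By (2), $e^{\Phi_\rho(a)}$ is the Halász–Székely mean of $x$ with parameter $\rho$ (Bochi et al., 2021, Definition 2.3). Maclaurin's inequalities state that $\Lambda_1\ge\dots\ge\Lambda_n$. Theorem 2.3 refines every link of this chain:
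$$F=\Lambda_1\ge\Phi_{1/n}\ge\Lambda_2\ge\Phi_{2/n}\ge\dots\ge\Phi_{(n-1)/n}\ge\Lambda_n=\Phi_1 .$$

In our notation, Theorem 3.4 of Bochi et al. reads
$$0\le\Lambda_k-\Phi_{k/n}\le-\frac1k\log\Big[\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\Big], \tag{6}$$
and both constants are sharp. The next theorem gives the sharp upper constant for every $\rho$ and decides when it is zero.

**Theorem 2.5.** *Let $1\le k<n$, $0<\rho\le k/n$ and $r=n\rho$. For integers $\ell\ge k$, put*
$$G(\ell):=\frac1k\log\binom\ell k-\frac{\ell\log\ell-(\ell-r)\log(\ell-r)}r .$$

*(i) We have $\displaystyle\sup_{a\in\mathbb R^n}\big(\Lambda_k(a)-\Phi_\rho(a)\big)=\max_{k\le\ell\le n}G(\ell)-G(n)$.*

*(ii) The inequality $\Lambda_k\le\Phi_\rho$ holds on $\mathbb R^n$ if and only if $G(n)\ge\max\{G(k),G(n-1)\}$.*

*(iii) If it holds, then $\rho\le(k-1)/(n-1)$.*

*For $k/n<\rho\le1$, the supremum in (i) is infinite.*

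By (ii), it suffices to test two vectors $x\in\{0,1\}^n$: one with exactly $k$ ones, and one with a single zero. By (iii), for no $k$ and no $\varepsilon>0$ can $k-1$ in (4) be replaced by $k-1+\varepsilon$ for all $n$.

### 2.2 The Case of Matrices

The upper bound in (4) is the scalar case of a trace inequality.

**Theorem 2.6.** *Let $H,A_1,\dots,A_n$ be Hermitian $d\times d$ matrices, $1\le k\le n$ and $\rho=(k-1)/n$. Then*
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_{i\in S}A_i\Big)\le\operatorname{tr}\exp\Big(H+\frac kn\sum_{i=1}^n\psi_\rho(A_i)\Big). \tag{7}$$

No commutativity, centering or sign condition is required. For $k\ge2$, the second term in the exponent on the right equals $\frac k{k-1}\sum_i\log\mathbb E e^{\zeta_iA_i}$, where $\zeta_i\sim\mathrm{Bernoulli}(\rho)$. Up to the factor $k/(k-1)$, this is the expression that Tropp's (2012) method gives when each point is kept independently with probability $\rho$.

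## 3 Applications

We apply these results to the minibatch baseline for LogSumExp and to subsampled sums of matrices. Proofs are in Appendix B.

### 3.1 Minibatch LogSumExp

A common approach to KL-penalized DRO replaces $F$ by
$$B_m(\varphi;\mu):=\mathbb E\log\Big(\frac1m\sum_{j=1}^me^{\varphi(X_j)}\Big),$$
where $X_1,\dots,X_m$ is a batch drawn from $\mu$ (Levy et al., 2020). Both $B_m$ and $\Phi_\rho$ are lower bounds on $F$. The usual unbiased gradient of $B_m$ takes $m$ samples, whereas that of the objective in (2) takes one. Gladin et al. (2026) compare the two approaches numerically. The objectives can in fact be ordered pointwise.

**Theorem 3.1.** *Let $m\ge2$.*

*(i) If the batch is drawn without replacement from $[n]$ and $k=\lfloor n/m\rfloor\ge1$, then $B_m(a;\mu_n)\le\Phi_{(k-1)/n}(a)$. In particular, when $m$ divides $n$,*
$$B_m\le\Phi_{\frac1m-\frac1n}\le F .$$

*(ii) If the batch is i.i.d. and $\varphi$ is bounded, then*
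$$\int_0^1\Phi_\rho(\varphi;\mu)\,m(m-1)\rho(1-\rho)^{m-2}\,d\rho\ \le\ B_m(\varphi;\mu)\ \le\ \Phi_{1/m}(\varphi;\mu).$$

*(iii) In the i.i.d. case, let $\psi:\mathbb R\to\mathbb R$ satisfy $\psi(0)=0$, and suppose that*
$$\inf_\alpha\ \alpha+\int\psi(\varphi-\alpha)\,d\mu\ge B_m(\varphi;\mu)$$
*for all $\mu$ and all bounded $\varphi$. Then $\psi\ge\psi_{1/m}$.*

The weight in (ii) is a probability density with mean $2/(m+1)$, so $1/\rho$ acts as a batch size. For every bounded loss, the bias of $\Phi_{1/m}$ is at most that of $B_m$. By (iii), $\psi_{1/m}$ is the smallest generator that dominates $B_m$.

The difference in bias can be arbitrarily large. Let $\varphi$ equal $0$ with probability $p\in(1/m,1)$ and $-T$ otherwise. Then $B_m\le-(1-p)^mT$, whereas $F\le0$ and $\Phi_{1/m}\ge-1-\log m$. The last bound follows from the comparison with the conditional value at risk, $F_\rho\ge\mathrm{CVaR}_\rho+\log\rho-1$, in Gladin et al. (2026).

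### 3.2 Subsampled Sums of Matrices

Reduction to independent sampling yields (7) with the larger function $\psi_0$ in place of $\psi_\rho$. The usual matrix Chernoff and Bennett bounds follow from that weaker inequality. Keeping $\psi_\rho$ improves both. In this subsection, $\rho=(k-1)/n$ and $Z:=\sum_{i\in S}A_i$.

The first corollary covers sampling rows of a matrix with orthonormal columns.

**Corollary 3.2.** *Let $k\ge2$, $0\preceq A_i\preceq L\,\mathrm{Id}$ and $\sum_iA_i=\mathrm{Id}$. For $k/n\le t\le1$,*
$$\mathbb P(\lambda_{\max}(Z)\ge t)\le d\exp\Big(-\frac{k}{(k-1)L}\,\mathrm{kl}\Big(\frac{k-1}k\,t,\ \rho\Big)\Big).$$
*The same expression bounds $\mathbb P(\lambda_{\min}(Z)\le t)$ for $0\le t\le k/n$.*

The exponent in Tropp (2011) is $L^{-1}\big(t\log\frac{nt}k-t+\frac kn\big)$. Since $\mathrm{kl}(p,q)>p\log\frac pq-p+q$ for $p\ne q$, ours is strictly larger whenever $t\ne k/n$. The ratio of the exponents tends to $1/(1-\rho)$ as $t\to k/n$.

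**Corollary 3.3.** *Let $\sum_iA_i=0$, $\sigma^2:=\|\frac1n\sum_iA_i^2\|>0$ and $v:=k(1-\rho)\sigma^2$. Let $b>0$ satisfy $(1-2\rho)A_i\preceq b\,\mathrm{Id}$ for all $i$. With $h(u):=(1+u)\log(1+u)-u$, for every $t\ge0$,*
$$\mathbb P(\lambda_{\max}(Z)\ge t)\le d\exp\Big(-\frac v{b^2}\,h\Big(\frac{bt}v\Big)\Big)\le d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

Both parameters of Bennett's inequality are corrected. The variance is multiplied by $1-\rho$, and the scale $\max_i\|A_i\|$ is multiplied by $|1-2\rho|$. At $\rho=1/2$ we may let $b\to0$, and the bound becomes Gaussian. For $k>n/2$, one can also apply the corollary to $-A_i$ and the complement of $S$.

## 4 Conclusion

The parameter of Safe KL has a finite-sample meaning as a sampling fraction. At $\rho=(k-1)/n$, the divergence gives a Chernoff–Sanov bound for $k$ draws without replacement, and the underlying inequality extends to matrices. The same inequality shows that the SoftPlus approximation is never more biased than the corresponding minibatch approximation.

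Some questions remain. We treat only uniform sampling. The exact threshold in Theorem 2.5 concerns scalar moment generating functions, and we have not determined it for matrices. We also do not know whether Theorem 3.1(i) holds with $\rho=1/m-1/n$ when $m$ does not divide $n$. Finally, Theorem 3.1 compares objectives and makes no claim about the running times of methods that minimize them.

## References

- Bardenet, R. and Maillard, O.-A. (2015). Concentration inequalities for sampling without replacement. *Bernoulli* 21.
- Bochi, J., Iommi, G. and Ponce, M. (2021). The Halász–Székely barycenter. arXiv:2103.05182.
- Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.
- Cheng, C. and Barber, R. F. (2026). Concentration inequalities for exchangeable tensors and matrix-valued data. arXiv:2601.20152.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
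- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Gladin, E., Kroshnin, A., Zhu, J.-J. and Dvurechensky, P. (2026). Improved stochastic optimization of LogSumExp. *ICML*. arXiv:2509.24894.
- Greene, E. and Wellner, J. A. (2017). Exponential bounds for the hypergeometric distribution. *Bernoulli* 23.
- Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
- Halász, G. and Székely, G. J. (1976). On the elementary symmetric polynomials of independent random variables. *Acta Math. Acad. Sci. Hungar.* 28.
- Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Huber, M. (2006). Exact sampling from perfect matchings of dense regular bipartite graphs. *Algorithmica* 44.
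- Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Lee, S. and Kim, I. (2026). A sharper Hoeffding bound for weighted sums of exchangeable random variables. arXiv:2608.04900.
- Levy, D., Carmon, Y., Duchi, J. C. and Sidford, A. (2020). Large-scale methods for distributionally robust optimization. *NeurIPS*.
- Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.
- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2.
- Shekhar, S. and Ramdas, A. (2026). Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423.
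- Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wei, X., Zhou, L., Wang, B., Lin, C.-J. and Yang, T. (2026). A geometry-aware efficient algorithm for compositional entropic risk minimization. *ICML*. arXiv:2602.02877.

## A Proofs for Section 2

**Proof of Lemma 2.2.** We have $f_\rho(1)=1+\frac{1-\rho}\rho\log(1-\rho)$. Replacing $\alpha$ by $\alpha+\log(1-\rho)$ in (1) gives (2).

For $u>-1$, the function $\rho\mapsto\log(1+\rho u)$ is concave and vanishes at $0$, so $\psi_\rho$ is nonincreasing in $\rho$. In particular $\psi_\rho(s)\ge s$, with equality at $s=0$. Hence $\Phi_\rho(0;\mu)=0$.

To obtain (3), integrate the identity
$$\frac{\mathrm{kl}(\rho w,\rho)}\rho=w\log w+\frac{1-\rho w}\rho\log\frac{1-\rho w}{1-\rho}=f_\rho(w)-1-\frac{1-\rho w}\rho\log(1-\rho)$$
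and use $\int w\,d\mu=1$. ∎

We prove Theorem 2.6 by revealing one draw at a time and tracking a bound that is a sum over the remaining population. This strategy is in the spirit of Huber's (2006) inductive bound on permanents. Each step rests on the scalar inequality below.

Fix $c:=n-k$, the number of points that are never drawn, and put $n_j:=c+j$. For $x>0$, define $P_0(x):=0$ and
$$P_j(x):=\frac j{n_j}\,\psi_{(j-1)/n_j}(\log x),\qquad b_j(x):=c+1+(j-1)x\qquad(j\ge1).$$
Then $P_j(1)=0$, $b_j(1)=n_j$ and $P_j'=j/b_j$.

**Lemma A.1.** *For $j\ge1$ and $0<x\le c+1$,*
$$xe^{-P_{j-1}(x)}\le1+n_j\big(P_j(x)-P_{j-1}(x)\big).$$

*Proof.* For $j=1$ both sides equal $x$. For $j\ge2$, let $\Delta(x)$ be the right side minus the left side, so that $\Delta(1)=0$. The identities
$$jb_{j-1}-(j-1)b_j=c+1-x=b_{j-1}-(j-1)x$$
give
$$\Delta'(x)=\frac{c+1-x}{b_{j-1}(x)}\Big(\frac{n_j}{b_j(x)}-e^{-P_{j-1}(x)}\Big).$$
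The bracket has the sign of $P_{j-1}-\log(b_j/n_j)$. This function vanishes at $1$ and has derivative $(j-1)(1/b_{j-1}-1/b_j)>0$, so it has the sign of $x-1$. Therefore $\Delta$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,c+1]$. ∎

**Proof of Theorem 2.6.** The inequality of Lemma A.1 can fail for large $x$, so we modify $P_j$ beyond $c+1$. Put $\tau:=\log(c+1)$ and
$$Q_j(s):=P_j\big(e^{\min\{s,\tau\}}\big)+(s-\tau)_+ .$$
For all $s\in\mathbb R$ and $j\ge1$,
$$e^{s-Q_{j-1}(s)}-1\le n_j\big(Q_j(s)-Q_{j-1}(s)\big). \tag{8}$$
Indeed, this is Lemma A.1 for $s\le\tau$, and both sides are constant for $s\ge\tau$. Moreover,
$$Q_k(s)\le P_k(e^s)=\frac kn\psi_\rho(s), \tag{9}$$
because equality holds for $s\le\tau$, and $\frac d{ds}P_k(e^s)=ke^s/b_k(e^s)\ge1$ for $s\ge\tau$.

We use two standard facts. First, $\operatorname{tr}\exp$ is monotone for $\preceq$. Second, Lieb's concavity theorem implies that
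$$\mathbb E\operatorname{tr}\exp(K+Y)\le\operatorname{tr}\exp(K+\log\mathbb Ee^Y)$$
for a fixed Hermitian $K$ and a random Hermitian $Y$ (Tropp, 2012, Corollary 3.3). Since $\log M\preceq M-\mathrm{Id}$ for positive definite $M$, these facts give
$$\mathbb E\operatorname{tr}\exp(K+Y)\le\operatorname{tr}\exp\big(K+\mathbb Ee^Y-\mathrm{Id}\big). \tag{10}$$

We claim that, for all $j\ge0$, all Hermitian $H,A_1,\dots,A_{n_j}$ and a uniform $j$-subset $S$ of $[n_j]$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_{i\in S}A_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_{i=1}^{n_j}Q_j(A_i)\Big). \tag{11}$$
For $j=0$ this holds because $Q_0\ge0$.

For $j\ge1$, generate $S$ by drawing a uniform index $I$ and then a uniform $(j-1)$-subset of the other $n_{j-1}$ indices. Condition on $I$ and apply the induction hypothesis with $H+A_I$ in place of $H$. This bounds the left side of (11) by $\mathbb E\operatorname{tr}\exp(K+Y_I)$, where
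$$K:=H+\sum_{i=1}^{n_j}Q_{j-1}(A_i),\qquad Y_i:=A_i-Q_{j-1}(A_i).$$
The matrix $K$ does not depend on $I$. Each $Y_i$ is a function of $A_i$ alone, so (8) applied to the eigenvalues of $A_i$ yields
$$\mathbb Ee^{Y_I}-\mathrm{Id}=\frac1{n_j}\sum_i\big(e^{Y_i}-\mathrm{Id}\big)\preceq\sum_i\big(Q_j(A_i)-Q_{j-1}(A_i)\big).$$
Now (10) and monotonicity prove (11). Taking $j=k$ and using (9) gives (7). ∎

**Proof of Theorem 2.3.** The left inequality is the first half of (6). For the right one, apply (7) with $d=1$, $H=k\alpha$ and $A_i=a_i-\alpha$. This gives
$$\Lambda_k(a)\le\alpha+\int\psi_{(k-1)/n}(a-\alpha)\,d\mu_n .$$
Minimize over $\alpha$. ∎

**Proof of Corollary 2.4.** We follow Csiszár's conditioning argument. Assume that $p:=\mathbb P(\mu_S\in\Gamma)>0$, and put $\nu:=\mathbb E[\mu_S\mid\mu_S\in\Gamma]$. Then $\nu\in\Gamma$, and $w:=d\nu/d\mu_n\le n/k<1/\rho$. For every $a$, Jensen's inequality and (4) give
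$$\log p+k\int a\,d\nu\le k\Lambda_k(a)\le k\int\psi_\rho(a)\,d\mu_n .$$
Optimize each coordinate of $a$, using
$$\sup_{s\in\mathbb R}\big(ws-\psi_\rho(s)\big)=\frac{\mathrm{kl}(\rho w,\rho)}\rho\qquad(0\le w\le1/\rho). \tag{12}$$
By (3), we obtain $-\log p\ge k\bar D_\rho(\nu,\mu_n)$, which proves (5). For the last statement, let $\Gamma$ be the set of $\nu$ for which $\int a\,d\nu$ exceeds the stated supremum. ∎

**Proof of Theorem 2.5.** *(i)* For $y\in[0,\infty)^n$, put
$$J(y):=\frac1k\log e_k(y)-\frac1r\sum_i\log(1+y_i).$$
The substitution $s=\rho e^{-\alpha}/(1-\rho)$ in (2) and the homogeneity of $e_k$ give
$$\Lambda_k(a)-\Phi_\rho(a)=\sup_{s>0}J(se^a)-C,$$
where $C$ does not depend on $a$.

Let $\mathbf 1_\ell$ have $\ell$ ones and $n-\ell$ zeros. If $\ell<k$, then $J(s\mathbf 1_\ell)=-\infty$. If $\ell\ge k$, then
$$\sup_{s>0}J(s\mathbf 1_\ell)=\frac1k\log\binom\ell k+\sup_{s>0}\Big(\log s-\frac\ell r\log(1+s)\Big)=G(\ell)+\log r .$$
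The supremum is attained at $s=r/(\ell-r)$, or approached as $s\to\infty$ when $\ell=r$. Taking $a=0$ shows that $C=G(n)+\log r$.

Since $e^J$ is continuous on $[0,\infty)^n$, the suprema of $J$ over the open and closed orthants agree. It remains to show that vectors $s\mathbf 1_\ell$ suffice. We use the two-coordinate argument of Hoeffding (1956).

Maximize $e_k$ on a level set of $\prod_i(1+y_i)$ in the closed orthant, which is compact. Among the maximizers, choose one that minimizes $\sum_iy_i$. Suppose that two of its coordinates, say $y_1$ and $y_2$, are positive and distinct. Vary this pair, keeping the other coordinates and $1+(y_1+y_2)+y_1y_2$ fixed. The sum $y_1+y_2$ can move slightly in either direction, and $e_k$ is an affine function of it. By maximality, this affine function is constant. We can therefore decrease $y_1+y_2$ and remain at a maximizer, a contradiction. Hence all positive coordinates are equal, which proves (i).

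*(ii)* Necessity follows from (i). If $r\le k-1$, the inequality holds by Theorem 2.3 and monotonicity in $\rho$. It remains to prove sufficiency for $k-1<r\le k$. We use a variation-diminishing argument (cf. Karlin, 1968), which we give in full.

Let $U,U'$ be independent and uniform on $[0,1]$. For $\ell\ge k+1$,
$$g_\ell:=G(\ell)-G(\ell-1)=\frac1k\log\frac\ell{\ell-k}-\frac1r\int_{\ell-1}^\ell\log\frac x{x-r}\,dx=\mathbb E\frac1{\ell-kU}-\mathbb E\frac1{\ell-U-rU'} .$$
Both expectations are finite. Writing them in terms of tail probabilities gives the absolutely convergent integral
$$g_\ell=\int_0^{r+1}\frac{T(x)}{(\ell-x)^2}\,dx,\qquad T(x):=\mathbb P(kU>x)-\mathbb P(U+rU'>x).$$

The density $q$ of $U+rU'$ is concave on $[0,r+1]$ and vanishes at $0$. Thus $T'=q-1/k$ is concave on $[0,k]$ and negative at $0$. On this interval, $T$ starts at $0$ and is successively nonincreasing, increasing and nonincreasing, where the last two pieces may be absent. On $[k,r+1)$ we have $T<0$. Consequently, $\{T>0\}$ is either empty or an interval $(x_1,x_2)$ with $0<x_1<x_2<k$.

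Suppose that $G(n)\ge\max\{G(k),G(n-1)\}$ but $G(\ell)>G(n)$ for some $k\le\ell\le n$. Then there are integers $k<\ell_1<\ell_2<\ell_3=n$ with
$$g_{\ell_1}>0,\qquad g_{\ell_2}<0,\qquad g_{\ell_3}\ge0 .$$
In particular, $\{T>0\}$ is nonempty. For $x\in[0,r+1)$, put $u:=1/(\ell_2-x)$, which increases with $x$, and
$$W_j:=\frac{(\ell_2-x)^2}{(\ell_j-x)^2}=\big(1+(\ell_j-\ell_2)u\big)^{-2}\qquad(j=1,3).$$
Both functions are convex in $u$. The first is strictly increasing and the second is strictly decreasing. Hence there are $\lambda_1,\lambda_3>0$ such that $W:=\lambda_1W_1+\lambda_3W_3$ equals $1$ at both $x_1$ and $x_2$.

By convexity, $W\le1$ between these points and $W\ge1$ elsewhere, so $(1-W)T\ge0$. Dividing by $(\ell_2-x)^2$ and integrating gives
$$g_{\ell_2}\ge\lambda_1g_{\ell_1}+\lambda_3g_{\ell_3}>0,$$
a contradiction. Thus $G$ attains its maximum at $n$, and (i) completes the proof.

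*(iii)* Let $a$ have mean $0$ and variance $1$ under $\mu_n$. The variance of $\sum_{i\in S}a_i$ is $k(n-k)/(n-1)$. Therefore, as $\varepsilon\to0$,
$$\Lambda_k(\varepsilon a)=\frac{n-k}{n-1}\,\frac{\varepsilon^2}2+O(\varepsilon^3),\qquad\Phi_\rho(\varepsilon a)\le\int\psi_\rho(\varepsilon a)\,d\mu_n=(1-\rho)\frac{\varepsilon^2}2+O(\varepsilon^3).$$
Comparing coefficients proves (iii).

Finally, let $\rho>k/n$, and let $a$ equal $0$ on $k$ coordinates and $-M$ on the rest. Then $\Lambda_k(a)\ge-\frac1k\log\binom nk$. On the other hand, $\alpha=-M$ in (2) gives $\Phi_\rho(a)\le-M+kM/(n\rho)$, which tends to $-\infty$ as $M\to\infty$. ∎

## B Proofs for Section 3

**Proof of Theorem 3.1.** *(i)* Cut the first $km$ entries of a uniform permutation of $[n]$ into batches $D_1,\dots,D_k$ of size $m$. Choosing one uniform element from each batch produces a uniform $k$-subset. By Jensen's inequality,
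$$kB_m=\mathbb E\log\prod_{j=1}^k\Big(\frac1m\sum_{i\in D_j}e^{a_i}\Big)\le\log\mathbb E\prod_{j=1}^k\Big(\frac1m\sum_{i\in D_j}e^{a_i}\Big)=k\Lambda_k(a).$$
Now apply Theorem 2.3.

*(ii)* For the upper bound, fix $\alpha$ and put $u_j:=(e^{\varphi(X_j)-\alpha}-1)/m$ and $\gamma:=\mathbb E(1+u_1)^{-1}>0$. By independence and the AM–GM inequality,
$$\mathbb E\frac{1+\sum_ju_j}{\prod_j(1+u_j)}=\gamma^m+m(1-\gamma)\gamma^{m-1}=m\gamma^{m-1}-(m-1)\gamma^m\le1 .$$
Jensen's inequality then gives
$$B_m-\alpha=\mathbb E\log\Big(1+\sum_ju_j\Big)\le m\,\mathbb E\log(1+u_1)=\int\psi_{1/m}(\varphi-\alpha)\,d\mu .$$
Minimize over $\alpha$.

For the lower bound, let $Y$ be an integrable, continuously distributed random variable, and let $q(u)$ be its $(1-u)$-quantile. By Rockafellar and Uryasev (2000),
$$\mathrm{CVaR}_\rho(Y):=\frac1\rho\int_0^\rho q(u)\,du=\inf_\alpha\ \alpha+\frac1\rho\mathbb E(Y-\alpha)_+ .$$
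Write $\beta(\rho):=m(m-1)\rho(1-\rho)^{m-2}$. For independent copies $Y_j$ of $Y$, Fubini's theorem gives
$$\int_0^1\mathrm{CVaR}_\rho(Y)\beta(\rho)\,d\rho=\int_0^1q(u)\,m(1-u)^{m-1}du=\mathbb E\max_{j\le m}Y_j. \tag{13}$$

Let $\xi_j,\xi_j'$ be independent standard exponential variables, independent of the batch. The variables $\eta_j:=\log(\xi_j/\xi_j')$ are standard logistic, so $\mathbb E(s+\eta_j)_+=\log(1+e^s)$. Comparing with (1), we find
$$\mathrm{CVaR}_\rho(\varphi(X_1)+\eta_1)=F_\rho(\varphi;\mu)+1-\log\rho .$$
Subtracting the same identity for $\varphi=0$ yields
$$\Phi_\rho(\varphi;\mu)=\mathrm{CVaR}_\rho(\varphi(X_1)+\eta_1)-\mathrm{CVaR}_\rho(\eta_1). \tag{14}$$

Next we use the Gumbel-max identity. Given all $X_j$ and $\xi_j$, the variable $\exp(-\max_j(\varphi(X_j)+\eta_j))$ is exponential with rate $\sum_j\xi_je^{\varphi(X_j)}$. Together with (13) and (14), this shows that
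$$\int_0^1\Phi_\rho(\varphi;\mu)\beta(\rho)\,d\rho=\mathbb E\log\frac{\sum_j\xi_je^{\varphi(X_j)}}{\sum_j\xi_j}.$$
Each weight $\xi_j/\sum_l\xi_l$ has mean $1/m$. By Jensen's inequality conditional on the batch, the right side is at most $B_m$.

*(iii)* Fix $s$, and let $\varphi$ equal $s$ with probability $p$ and $0$ otherwise. Taking $\alpha=0$ in the hypothesis gives
$$p\,\psi(s)\ge B_m=mp\log\Big(1+\frac{e^s-1}m\Big)+O(p^2)=p\,\psi_{1/m}(s)+O(p^2).$$
Divide by $p$ and let $p\to0$. ∎

**Proof of Corollary 3.2.** The function $\psi_\rho$ is convex and vanishes at $0$. Hence $\psi_\rho(sA_i/L)\preceq\psi_\rho(s)A_i/L$ for every real $s$. Theorem 2.6 gives
$$e^{-st/L}\,\mathbb E\operatorname{tr}e^{sZ/L}\le d\exp\Big(-\frac k{nL}\Big(\frac{nt}k\,s-\psi_\rho(s)\Big)\Big).$$
By Markov's inequality, the left side bounds $\mathbb P(\lambda_{\max}(Z)\ge t)$ when $s\ge0$, and $\mathbb P(\lambda_{\min}(Z)\le t)$ when $s\le0$.

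Apply (12) with $w=nt/k$. Since $\psi_\rho'(0)=1$, the supremum in (12) may be restricted to $s\ge0$ when $t\ge k/n$, and to $s\le0$ when $t\le k/n$. ∎

**Proof of Corollary 3.3.** We have
$$\psi_\rho''(s)=\frac{(1-\rho)e^s}{(1-\rho+\rho e^s)^2}.$$
Its logarithm is concave and has slope $1-2\rho$ at $0$. Hence $\psi_\rho''(s)\le(1-\rho)e^{(1-2\rho)s}$ for all $s$. Taylor's formula then gives
$$\psi_\rho(s)\le s+(1-\rho)s^2\chi\big((1-2\rho)s\big),\qquad\chi(y):=\int_0^1(1-u)e^{uy}du=\frac{e^y-1-y}{y^2}.$$
The function $\chi$ is increasing, so for $\lambda\ge0$,
$$\psi_\rho(\lambda A_i)\preceq\lambda A_i+(1-\rho)\lambda^2\chi(\lambda b)A_i^2 .$$
Sum over $i$ and use $\sum_iA_i=0$. Theorem 2.6 and Markov's inequality yield
$$\mathbb P(\lambda_{\max}(Z)\ge t)\le d\exp\Big(-\lambda t+\frac v{b^2}\big(e^{\lambda b}-1-\lambda b\big)\Big).$$
The choice $\lambda=b^{-1}\log(1+bt/v)$ proves the first inequality. The second follows from $h(u)\ge u^2/(2+2u/3)$ for $u\ge0$. ∎
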